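# BALT: Batched Landmark Search Is Polynomially Faster than Repeated Dijkstra for Independent Query Endpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce Batched ALT (BALT), an exact shortest-path algorithm whose guarantee counts preprocessing, heuristic evaluation, and search together. Consider any directed graph with $n$ vertices, size $M=|V|+|E|$, and non-negative real weights. Given $q\le n$ queries whose sources are paired with their targets at random, BALT returns all $q$ distances in expected time $\tilde O(Mq^{1-\delta})$, where $\delta=1/400000$. The assumption covers independent endpoints from any two unknown distributions. For sparse graphs, this is to our knowledge the first polynomial improvement over $q$ runs of Dijkstra's algorithm without structural assumptions. On such graphs, batches of $n^\varepsilon$ queries need $\tilde O(n^{1+\varepsilon})$ memory and truly sublinear expected time per query.

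For a single query with independent endpoints, we bound memory reads instead of time. On sparse graphs, for $0<\varepsilon\le1/2$, a structure of size $O(n^{1+\varepsilon})$ gives the exact distance after $\tilde O(n^{1-\varepsilon/2})$ expected reads. Both results use sampled landmarks. We also show that selecting landmarks from a pool to minimize A* expansions is NP-hard to approximate within $n^{1-\varepsilon}$, when ties favor the target and then the larger path cost. The running-time result is asymptotic, and its exponent is too small for practical use.

## 1 Introduction

A routing system answers many point-to-point queries on the same graph. Dijkstra's algorithm answers $q$ of them in time $\tilde O(Mq)$. Faster exact methods are known when the graph is planar, hierarchical, or random. For an arbitrary sparse weighted graph, we know of no earlier method that saves a polynomial factor once preprocessing is counted, even for uniformly random queries.

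ALT (Goldberg & Harrelson, 2005) is a natural candidate. It stores distances from $K$ landmarks and uses the triangle inequality to guide A* (Hart et al., 1968). Le & Ngo (2026) adapt the landmarks to query demand and prove an approximation guarantee for the mean heuristic value. They point out two gaps between that guarantee and actual speed. A larger mean value need not reduce expansions, and fewer expansions need not reduce latency.

The second gap is a real obstacle. Eden et al. (2022) show that, under uniform queries and favorable tie-breaking, $K$ landmarks leave $O(n/K)$ expansions outside the shortest path on average. They also show that this is tight. But each heuristic evaluation reads $K$ labels. The two factors cancel, and the resulting time bound is no better than Dijkstra's for any $K$.

**BALT.** We remove this cancellation by sharing heuristic evaluation among queries. The first $K$ sources of a batch serve as landmarks. The heuristic values for all vertices and targets form a $(\max,+)$ matrix product with inner dimension $K$. Each search needs only about a $1/K$ fraction of its column, but it discovers those entries as it runs. We preprocess the product in less time than it takes to write it down, and then recover each entry in polynomially less than $K$ time. Our contributions are:

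**(C1) A guarantee on total running time.** For randomly paired endpoints and non-negative real weights, BALT answers $q\le n$ queries exactly in expected time $\tilde O(Mq^{1-\delta})$ (Theorem 4). The proof combines a stopping rule for ALT (Theorem 1) with the thin matrix products of Alman & Vassilevska Williams (2026). The same bound for adversarial pairs would refute the $k$-cycle hypothesis.

**(C2) Sublinear memory reads with near-linear space.** For one query with independent endpoints, $O(K)$ labels per vertex give the exact distance after $\tilde O(M/\sqrt K+K^{3/2})$ expected reads (Theorem 6). This result is elementary and needs no batching, but it does not charge for computation.

**(C3) Limits of optimized selection.** Under the tie rule stated above, minimizing expansions over a landmark pool is NP-hard to approximate within $n^{1-\varepsilon}$ (Theorem 7). This holds for uniform queries and farthest-point pools. The hardness theorem of Le & Ngo covers neither this objective nor these restrictions.

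## 2 Background and notation

### 2.1 Graphs, queries, and cost model

Let $G=(V,E,w)$ be a directed graph with $w\ge0$, $n=|V|\ge2$, and $M=|V|+|E|$. We call $G$ *sparse* if $M=O(n)$. We use a word RAM with $O(\log M)$-bit words. A real number occupies one cell and may only be added, subtracted, or compared. The notation $\tilde O$ hides powers of $\log M$.

**Query assumption.** A batch $(s_1,t_1),\dots,(s_q,t_q)$ is *randomly paired* if, conditional on the targets, the distribution of $(s_1,\dots,s_q)$ is invariant under permutations. One example is an arbitrary source list matched to an arbitrary target list by a uniform permutation. Another is i.i.d. sampling from a product distribution $\mu\times\nu$. The uniform, hotspot, and power-law models of Le & Ngo draw their endpoints in this way.

**Normalization.** Add one vertex, joined to every other vertex in both directions by arcs of weight $W=1+\sum_e w(e)$. Finite distances are unchanged, and unreachable pairs now have distance $2W$. The new graph is strongly connected, with at most $2M$ arcs and size at most $4M$.

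Next replace each weight by the pair $(w(e),\rho(e))$, with independent uniform $\rho(e)\in\{1,\dots,8M^5\}$. We add pairs coordinatewise and compare them lexicographically. All weights are now positive, and first coordinates retain the distances.

The isolation lemma (Mulmuley et al., 1987) concerns a nonempty family of subsets of an $a$-element set. Under independent uniform element weights in $\{1,\dots,P\}$, its lightest member is unique with probability at least $1-a/P$. Apply it to the simple paths of minimum first coordinate, for each of the at most $4M^2$ vertex pairs. With probability at least $1-M^{-2}$, all shortest paths are unique. From now on, $d$ denotes distance in the normalized graph, except in Theorem 7.

### 2.2 ALT bounds and tree certificates

For vertices $v,t,x$, define
$$\varphi_{v,t}(x)=d(x,t)-d(x,v)\le d(v,t).$$
Landmarks $l_1,\dots,l_K$, with repetitions allowed, give the heuristic
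$$h(v,t)=\max_{b\in[K]}\varphi_{v,t}(l_b).$$
It satisfies $h(t,t)=0$ and $h(u,t)\le w(u,v)+h(v,t)$ on every arc. A* orders its queue by the key $g(v)+h(v,t)$, where $g(v)$ is the best known cost from $s$. It is therefore Dijkstra's algorithm on non-negative reduced weights. Under any tie rule, each vertex leaves the queue at most once, and it does so with $g(v)=d(s,v)$.

**Winning landmarks.** Let $b(v,t)$ be the smallest index that attains $h(v,t)$. Append one more lexicographic coordinate by setting
$$X[v,b]=(d(l_b,v),\,b),\qquad Y[b,t]=(d(l_b,t),\,0).\tag{1}$$
For fixed $v,t$, the $K$ values $Y[b,t]-X[v,b]$ are distinct, and $b(v,t)$ is their unique maximizer.

**Certificates.** Store one shortest-path tree per landmark. A vertex $v$ is *certified* for $t$ if it lies on the tree path from $l_{b(v,t)}$ to $t$. In that case $h(v,t)=d(v,t)$. The target is always certified. Given $b(v,t)$, depth-first intervals test certification in constant time.

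## 3 Method: BALT

We first give the pipeline and bound the search. We then construct the shared evaluator and derive the running time. The last two subsections treat single queries and the limits of the approach.

| Symbol | Meaning |
|---|---|
| $n$, $M$ | number of vertices and graph size |
| $q$, $K$ | numbers of queries and landmarks |
| $\varphi_{v,t}(x)$ | lower bound on $d(v,t)$ supplied by $x$ |
| $b(v,t)$ | index of the winning landmark |
| $\delta$, $r$ | $\delta=1/400000$ and $r=\lfloor\delta\log_2q\rfloor$ |

### 3.1 Batch pipeline

If $r=0$, then $q^\delta<2$, and we run Dijkstra's algorithm on each query. Otherwise we normalize the graph, set $K=750^r$, and proceed as follows.

1. **Landmarks.** Take $l_b=s_b$ for $b\le K$ and compute their shortest-path trees. This answers the first $K$ queries.
2. **Shared evaluator.** Preprocess $X$ and $Y$, using one column of $Y$ for each query.
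3. **Search.** For each remaining query, run A*. Evaluate a vertex when it is first generated, and break ties in favor of certified vertices.
4. **Stopping.** When a certified vertex leaves the queue, return its key without expanding it.

**Cost breakdown.** The trees cost $\tilde O(KM)$ and the evaluator costs $\tilde O(nq/2^r)$. Each search makes $O(M/K)$ evaluations in expectation, at expected cost $\tilde O(K/2^r)$ each. The next two subsections justify these bounds.

### 3.2 Search with tree certificates

A sublinear bound must handle two difficulties. Many vertices may have key exactly $d(s,t)$, and the shortest path may itself have $\Omega(n)$ vertices. Certificates handle both. Define the *work* of a search as its number of expansions plus its number of scanned arcs.

**Theorem 1 (Certified search).** *Steps 3 and 4 have the following properties for every $K\ge1$.*

*(a) They return $d(s,t)$. A shortest path can be reported in time proportional to its number of vertices.*

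*(b) If shortest paths are unique, every expanded vertex $v$ satisfies*
$$\varphi_{v,t}(s)>\max_{b\in[K]}\varphi_{v,t}(l_b).\tag{2}$$

*(c) Fix $t$. If $(l_1,\dots,l_K,s)$ is exchangeable and independent of $\rho$, the expected work is at most $4M/(K+1)+4/M$.*

*Proof.* Consider the moment when $v$ is about to leave the queue. Let $x$ be the first unexpanded vertex on a shortest $s$–$t$ path. It exists because $t$ is never expanded. It is in the queue with $g(x)=d(s,x)$, so
$$\operatorname{key}(v)\le\operatorname{key}(x)\le d(s,t).\tag{3}$$
In particular, the queue cannot become empty before the search stops.

(a) If $v$ is certified, its key is $d(s,v)+d(v,t)\ge d(s,t)$. Equation (3) gives equality. To report the path, join the search path to $v$ with the landmark-tree path from $v$ to $t$.

(b) An expanded vertex $v$ is uncertified. If $x$ is certified, the tie rule makes the first inequality in (3) strict. Otherwise $x$ is off the unique shortest path from $l=l_{b(x,t)}$ to $t$. Then $d(l,x)+d(x,t)>d(l,t)$, so $h(x,t)<d(x,t)$ and the second inequality is strict. In either case $d(s,v)+h(v,t)<d(s,t)$, which is (2).

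(c) Fix $\rho$ with unique shortest paths, and fix $v$. At most one of the $K+1$ exchangeable vertices can be the strict maximizer of $\varphi_{v,t}$. Thus (2) has probability at most $1/(K+1)$. Multiply by one plus the out-degree of $v$, and sum over $v$. The remaining choices of $\rho$ have probability at most $M^{-2}$ and work at most $4M$. ∎

Comparing the source with random landmarks, and resolving ties with extra label information, go back to Eden et al. (2022). The stopping rule removes the additive path-length term from their bound.

### 3.3 Shared heuristic evaluation

We reduce the search for the winning landmark to ordinary inner products. The reduction creates about $K$ matrix products. Each must save more than a factor $K$ in preprocessing and answer queries in less than $K$ time. The preprocessing saving must therefore exceed the query time.

The numerical setting in Theorem 3 of Alman & Vassilevska Williams (2026) has the opposite order. At inner dimension $D$, it saves $D^{0.063}$ and has query time $D^{0.437}$. Their construction reaches the regime we need with a much longer tensor power. We claim no novelty for the construction, but we prove the following form so that the parameters can be checked.

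**Lemma 2 (Thin products, after Alman and Vassilevska Williams).** *Let $1\le r\le k$ and $L\ge10k$ be integers. Put*
$$D=4^k,\qquad \tau=(9ek/r)^r,\qquad \Gamma=\Big(\frac{L-k}{9k}\Big)^r.$$
*Let $A\in\mathbb Z^{n_1\times D}$ and $B\in\mathbb Z^{D\times n_2}$, where $n_1,n_2\ge\Gamma\,10^L/3^{L-k}$. After $L^{O(1)}n_1n_2/\Gamma$ operations, any entry of $AB$ can be computed in $L^{O(1)}\tau$ operations. All computed values have $O(L)$ bits more than a product of two largest input entries.*

*Proof sketch.* A tensor power of Schönhage's identity writes each entry as a sum of $10^k$ products. Different entries share partial sums. We tabulate a small family of these sums, from which every entry can be assembled with few additional products. Appendix A.1 gives the full proof. ∎

**Proposition 3 (Shared evaluator).** *Let $r\ge1$, $K=750^r$, and $2^{400000r}\le q\le n'$. Let $X$ be an $n'\times K$ matrix and $Y$ a $K\times q$ matrix over an ordered abelian group with constant-time operations. Suppose that the values $Y[b,j]-X[v,b]$, $b\in[K]$, are distinct for each $(v,j)$.*

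*After randomized preprocessing in time and space $\tilde O(n'q/2^r)$, their maximizer can be found for any given $(v,j)$ in expected time $\tilde O(375^r)$. The answer is always correct. Here $\tilde O$ hides powers of $\log n'$.*

*Proof sketch.* Whether one landmark beats another is a comparison between a row quantity and a column quantity. Bucketing writes the matrix of outcomes as a low-rank matrix plus a sparse correction. Lemma 2 then counts the landmarks that beat a current candidate. Counts over random subsets identify a candidate with fewer than half as many superiors. Appendix A.2 gives the full proof. ∎

### 3.4 Running-time guarantee

**Theorem 4 (BALT running time).** *Let $G$ be a directed graph with non-negative real weights, and let $1\le q\le n$. BALT returns the exact distances for every batch of $q$ queries. If the batch is randomly paired, its expected running time, including all preprocessing, is*
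$$\tilde O\big(Mq^{1-\delta}\big),\qquad\delta=1/400000.$$
*It uses $\tilde O(M+nq^{1-\delta})$ memory. Reporting shortest paths adds time proportional to their total number of vertices.*

*Proof.* The case $r=0$ is immediate, so assume $r\ge1$. Then $2^{400000r}\le q\le n$, and Proposition 3 applies to (1) with $n'=n+1$. Correctness follows from Theorem 1(a).

Since $K\le q/2^r$, the landmark trees cost $\tilde O(Mq/2^r)$. Building the evaluator costs $\tilde O(nq/2^r)$.

Condition on the targets. For each $j>K$, the tuple $(s_1,\dots,s_K,s_j)$ is exchangeable. By Theorem 1(c) and $K\le M$, search $j$ has expected work $O(M/K)$ and makes $O(M/K)$ evaluations in expectation. We store its state in balanced search trees, so it needs no linear-time initialization.

The evaluator always returns the same winner. The search is therefore independent of the evaluator's random choices, and Proposition 3 bounds the expected cost of each call. All searches together take expected time
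$$\tilde O\Big(q\cdot\frac{M}{750^r}\cdot375^r\Big)=\tilde O(Mq/2^r).$$
Finally, $2^r>q^\delta/2$. The memory consists of the graph, $O(nK)$ tree data, the evaluator, and one search. ∎

**Corollary 5 (Sparse graphs).** *Let $G$ be sparse, with non-negative real weights.*

*(a) For $0<\varepsilon\le1$, a randomly paired batch of $\lceil n^\varepsilon\rceil$ queries can be answered exactly with $\tilde O(n^{1+\varepsilon})$ memory and $\tilde O(n^{1-\varepsilon\delta})$ expected time per query.*

*(b) Suppose we can sample from a source distribution $\mu$. After $\tilde O(n^{2-\delta})$ preprocessing time, a single query with any fixed target and a fresh source $s\sim\mu$ takes $\tilde O(n^{1-\delta})$ expected time.*

*Proof.* Part (a) is Theorem 4. For (b), take $q=n$, use every vertex as a target column, and sample the landmarks from $\mu$. The three cost estimates in the preceding proof are unchanged. ∎

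**Interpreting the guarantee.** The graph and its weights are worst-case. Only the pairing and the algorithm's choices are random, and neither affects correctness. No work precedes the batch, so the weights may change arbitrarily between batches. This includes the contextual setting of Le & Ngo, where labels must be recomputed for every predicted-cost graph.

Some dependence is also allowed. Suppose the queries are i.i.d. from a distribution $Q$ with marginals $\mu,\nu$ and $Q(s,t)\le\kappa\,\mu(s)\nu(t)$. For $j>K$, query $j$ is independent of the landmarks. Its expected work is at most $\kappa$ times its value under $\mu\times\nu$. The total time is then $\tilde O(\kappa Mq^{1-\delta})$.

### 3.5 Single queries with near-linear memory

Without a batch, we can still avoid reading most labels. We use the cell-probe model, which counts reads of the stored structure. Computation and working memory are free.

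**Theorem 6 (Label memory versus reads).** *Let $G$ be a directed graph with non-negative real weights. Let $\mu,\nu$ be vertex distributions from which we can sample, and let $1\le K\le n$. In time $\tilde O(MK+nK^{3/2})$, one can build a randomized structure of $O(M+nK)$ cells that answers every distance query exactly. For a fresh query $(s,t)\sim\mu\times\nu$, the expected number of reads is*
$$O\Big(\frac{M\log M}{\sqrt K}+K^{3/2}\Big).$$

*Proof sketch.* We use exchangeability twice. Sampled sources prune vertices, as in Theorem 1. Sampled targets prune landmarks. Each vertex stores its heuristic value for about $\sqrt K$ reference targets. These values give an upper bound on every landmark's contribution for a new target. On average, only $O(\sqrt K)$ of these bounds exceed the true maximum. Appendix A.3 gives the full proof. ∎

For a sparse graph and $0<\varepsilon\le1/2$, this gives space $O(n^{1+\varepsilon})$ and $\tilde O(n^{1-\varepsilon/2})$ expected reads. At space $O(n^{3/2})$, the bound is $\tilde O(n^{3/4})$.

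### 3.6 Adversarial pairs and hardness of selection

**Scope of the query assumption.** The $k$-cycle hypothesis states that, for every $\varepsilon>0$, some fixed $k$ admits no $O(M^{2-\varepsilon})$ algorithm for detecting directed $k$-cycles (Ancona et al., 2019). Querying $(v,u)$ for every arc $(u,v)$ determines the length of a shortest cycle, and isolated vertices can be added to ensure $q\le n$. Color coding reduces $k$-cycle detection to this task. Theorem 4 for adversarial pairs would therefore refute the hypothesis.

**Sampling and optimization.** Sampling can be far from the best landmark choice on a given graph. In general, however, that choice cannot be approximated. The next theorem concerns ordinary undirected ALT, with $h_S(v,t)=\max_{l\in S}|d(l,v)-d(l,t)|$. Ties favor the target and then the larger $g$. We count every removal from the queue as an expansion.

**Theorem 7 (Expansion minimization is inapproximable).** *Fix $\varepsilon>0$. Unless P=NP, no polynomial-time algorithm selects $m$ landmarks from a pool so that the expected number of expansions is within a factor $n^{1-\varepsilon}$ of the best such selection. This holds for undirected graphs, uniform queries on $V\times V$, and pools generated by farthest-point sampling.*

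*Proof sketch.* We reduce from Minimum Test Set. Points become centers of large stars, and tests become landmarks. If two centers are not separated, queries between their stars expand a whole star. Appendix A.4 gives the full proof. ∎

## 4 Related work

**Landmark search and selection.** The closest analysis is that of Eden et al. (2022). Their Theorems 1.10 and 1.12 bound expansions beyond the shortest path, assuming favorable ties or unique shortest paths, respectively. They do not charge for heuristic evaluation. Goldberg & Werneck (2005) reduce that cost in practice by activating few landmarks per query. Stopping on a previously computed shortest path is also used in Tree Adaptive A* (Hernández et al., 2011). Bauer et al. (2010) prove that minimizing ALT search space is NP-hard. Fuchs (2010) approximates the number of excluded vertices, and Le & Ngo (2026) approximate the mean heuristic value. Theorem 7 concerns the number of vertices that remain.

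**Multiple pairs and distance oracles.** Dalirrooyfard et al. (2022) study approximation and conditional hardness for prescribed pairs. Sublinear exact search is known under assumptions on the graph, such as random weights (Luby & Ragde, 1989) or low highway dimension (Abraham et al., 2010). Goldstein et al. (2017) suggest that worst-case reachability oracles for sparse graphs need nearly quadratic space or nearly linear query time. Our average-case bounds do not contradict this. The subquadratic-space oracles of Bilò et al. (2024) are approximate and apply to undirected graphs.

**Thin matrix products.** Alman & Vassilevska Williams (2026), building on Schönhage (1981) and Coppersmith (1982), introduced the structure in Lemma 2. They use thin products to obtain truly subcubic all-pairs shortest paths. Their all-pairs bounds do not improve on repeated Dijkstra for sparse graphs. Majdoddin (2026) and the preprint arXiv:2612.46974 extend the range of inner dimensions. The latter also treats multi-source reachability and approximate distances. Proposition 3 uses the rearrangement of Fredman (1976), the bucketing of Matoušek (1991), and witness isolation as in Seidel (1995). Chan et al. (2022) give related reductions for real inputs.

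**Filtering with stored answers.** Theorem 6 is related to pivot filtering in nearest-neighbor search (Micó et al., 1994). Larsen & Williams (2017) use stored query answers to save probes in Boolean matrix–vector multiplication.

## 5 Discussion

For independent endpoints, sampling alone makes landmark search explore a small part of any graph. The remaining cost lies in finding the right landmark at each vertex. Theorems 4 and 6 reduce this cost while computing exactly the same heuristic.

### 5.1 Limitations

- *Constants.* The shared evaluator is used only when $q\ge2^{400000}$. Theorem 4 establishes an asymptotic separation. We report no experiments.
- *Single queries.* With near-linear memory, we prove sublinear time only for batches. For one query, we prove sublinear reads with near-linear memory, or sublinear time with barely subquadratic preprocessing.
- *Demand.* Strongly correlated endpoints, such as very local trips, can make $\kappa$ too large for the guarantee to help.

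### 5.2 Future directions

It remains open whether a single random query can be answered in truly sublinear time with near-linear memory. Most of the loss in $\delta$ comes from building separate products for each candidate landmark. A reduction that shares these products could improve the exponent substantially.

## 6 Conclusion

On every directed graph with non-negative real weights, $q\le n$ randomly paired distance queries can be answered exactly in expected time $\tilde O(Mq^{1-\delta})$, including preprocessing. The algorithm is ALT with sampled landmarks, tree certificates, and shared heuristic evaluation. For single queries with independent endpoints on sparse graphs, near-linear memory gives truly sublinear expected memory reads.

## A Extended proofs

### A.1 Thin products (Lemma 2)

*The identity.* Use *outer* variables $x_i,y_j$ for $i,j\in[3]$ and *inner* variables $\xi_{ij},\zeta_{ij}$ for $i,j\in[2]$. Extend the inner variables to $3\times3$ arrays by
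$$\xi_{i3}=0,\quad \xi_{3j}=-\xi_{1j}-\xi_{2j},\qquad \zeta_{3j}=0,\quad\zeta_{i3}=-\zeta_{i1}-\zeta_{i2}.$$
The columns of $\xi$ and the rows of $\zeta$ sum to zero. On the alphabet $\Sigma=\{0\}\cup[3]^2$, define
$$\alpha_{ij}=x_i+\xi_{ij},\quad\beta_{ij}=y_j+\zeta_{ij},\quad\alpha_0=-\textstyle\sum_i x_i,\quad\beta_0=\sum_j y_j.$$
In the sum of the ten products, the mixed terms vanish and the outer terms cancel. This gives Schönhage's identity
$$\sum_{\sigma\in\Sigma}\alpha_\sigma\beta_\sigma=\sum_{i,j\in[2]}\xi_{ij}\zeta_{ij}.\tag{4}$$

*Tensor powers.* Let $\mathbf a$ be an array indexed by length-$L$ words in the seven variables $x,\xi$. Let $\mathbf b$ be indexed by such words in $y,\zeta$. Suppose both vanish except on words with exactly $k$ inner variables. Write such a word as $(I,\mathbf i,\mathbf z)$. Here $I$ is the set of inner positions, $\mathbf i\in[3]^{L-k}$ lists the outer indices, and $\mathbf z\in([2]^2)^k$ lists the inner indices.

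For $\pi\in\Sigma^L$, put
$$\alpha_\pi=\bigotimes_p\alpha_{\pi_p},\qquad \beta_\pi=\bigotimes_p\beta_{\pi_p},\qquad P(\pi)=\alpha_\pi(\mathbf a)\,\beta_\pi(\mathbf b).$$
A *pattern* is a word over $\Sigma\cup\{*\}$. Its value is the sum of $P$ over all ways of filling its stars with symbols of $\Sigma$.

Take a pattern with stars on a $k$-set $I$, and with the pairs given by $\mathbf i,\mathbf j\in[3]^{L-k}$ elsewhere. By (4), only words with matching inner variables throughout $I$ contribute. The support condition then forces outer variables everywhere else. The pattern therefore has value
$$\sum_{\mathbf z}\mathbf a[I,\mathbf i,\mathbf z]\;\mathbf b[I,\mathbf j,\mathbf z].\tag{5}$$

*Tiling.* Put $H=\lfloor\binom Lk^{1/2}\rfloor$ and $N=H\,3^{L-k}$. Choose distinct $k$-sets $I_{cc'}$ for $c,c'\in[H]$. Since $N^2\le\binom Lk9^{L-k}\le10^L$, we have
$$N\le 10^L/N\le10^L/3^{L-k}\le\min(n_1,n_2)/\Gamma.\tag{6}$$
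Split the rows of $A$ and the columns of $B$ into bands of size $N$. Because $\Gamma\ge1$, padding with zeros at most doubles each dimension.

Index the rows of a band by $(c,\mathbf i)$, the columns of a band by $(c',\mathbf j)$, and the inner dimension by $\mathbf z$. Set
$$\mathbf a[I_{cc'},\mathbf i,\mathbf z]=A[(c,\mathbf i),\mathbf z],\qquad \mathbf b[I_{cc'},\mathbf j,\mathbf z]=B[\mathbf z,(c',\mathbf j)],$$
with all other entries zero. By (5), every entry of the resulting $N\times N$ tile is the value of a pattern with $k$ stars and no zeros.

The array $\mathbf a$ depends only on its row band. We compute all $10^L$ values $\alpha_\pi(\mathbf a)$ in $L^{O(1)}10^L$ operations, by applying the $10\times7$ coefficient matrix one position at a time. We do the same for each column band. By (6), the total cost is
$$L^{O(1)}(n_1+n_2)10^L/N\le L^{O(1)}n_1n_2/\Gamma.$$

*Stored sums.* Call a position *special* if it holds $0$ or $*$. For each tile, store in a trie the values of all patterns that have at most $k-r$ special positions and whose zeros all precede their stars.

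Replacing the leftmost star by any symbol keeps a pattern in this family. We can therefore compute the values in increasing order of the number of stars. Each needs one multiplication or a sum of ten earlier values.

Let $c_i=\binom Li9^{L-i}$. The family has $\sum_{i\le k-r}(i+1)c_i$ members. For $1\le i\le k$,
$$\frac{c_{i-1}}{c_i}=\frac{9i}{L-i+1}\le\frac{9k}{L-k}\le1.$$
Hence $c_i\le c_k/\Gamma\le4N^2/\Gamma$ for $i\le k-r$. There are at most $4n_1n_2/N^2$ tiles, so this step also costs $L^{O(1)}n_1n_2/\Gamma$.

*Queries.* Start from the pattern of the requested entry, and recursively replace its leftmost star by each of the ten symbols. Zeros always precede stars. Once $r$ stars have received nonzero symbols, the pattern has $k-r$ special positions, and we look up its value. If the stars run out first, we multiply the two stored values $\alpha_\pi(\mathbf a)$ and $\beta_\pi(\mathbf b)$.

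A terminal pattern is determined by its at most $r$ nonzero replacements. The number of terminal patterns is thus at most
$$\sum_{i\le r}\binom ki9^i\le(9ek/r)^r=\tau.$$
The recursion has depth at most $k$, which gives the query bound. Every computed value is a signed sum of $2^{O(L)}$ input entries or products of two entries. This gives the bit bound. ∎

### A.2 Shared evaluator (Proposition 3)

*Parameters.* Use Lemma 2 with $k=15r$ and $L=13501k=202515r$. Then
$$D=4^{15r},\qquad\tau=(135e)^r\le375^r,\qquad\Gamma=1500^r=2^rK.$$
The size condition holds for $n_1=n'$ and $n_2=q$, because
$$\log_2\!\big(\Gamma\,3^k(10/3)^L\big)\le(11+24+1.74\cdot202515)\,r<400000r.$$
Put $R=2^rK^2\le q$. Since $2\cdot750^3<4^{15}$, we have $KR\le D$.

*Comparisons as inner products.* Say that $b'$ *beats* $b$ at $(v,j)$ if
$$Y[b',j]-Y[b,j]>X[v,b']-X[v,b].\tag{7}$$
Let $Z(v,j,b)$ be the set of indices that beat $b$. It is empty exactly when $b$ is the maximizer.

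For each ordered pair $(b,b')$, sort the columns by the left side of (7). Cut the list into $R$ consecutive buckets of size at most $\lceil q/R\rceil$. For a fixed row $v$, the columns satisfying (7) form a suffix, which binary search locates. This suffix consists of whole buckets and at most one partial bucket.

Define $A_b[v,(b',i)]=1$ if bucket $i$ of the pair $(b,b')$ lies entirely in the suffix. Define $B_b[(b',i),j]=1$ if column $j$ lies in that bucket. All other entries are zero. For each suffix column $j$ in the partial bucket, add $b'$ to a list $C(v,j,b)$.

For any weight function $\omega:[K]\to\{0,\dots,K\}$,
$$\sum_{b'\in Z(v,j,b)}\omega(b')=\sum_{b',i}A_b[v,(b',i)]\,\omega(b')\,B_b[(b',i),j]+\sum_{b'\in C(v,j,b)}\omega(b').\tag{8}$$
The first term on the right is an entry of an integer matrix product of inner dimension $KR$. We pad it to dimension $D$ and apply Lemma 2. We precompute the second term for every nonempty list and keep it in a balanced search tree. The left side of (8) is then available in time $\tilde O(\tau)$.

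*Preprocessing cost.* Consider one function $\omega$.

- The $K$ applications of Lemma 2 cost $\tilde O(Kn'q/\Gamma)=\tilde O(n'q/2^r)$.
- The lists contain at most $n'K^2\lceil q/R\rceil\le2n'q/2^r$ entries.
- Sorting, binary searches, and writing the factors cost $\tilde O(n'KD)$. This is within the same bound because $2^rKD\le q$.

Since $L=O(\log q)$, all integers have $O(\log n')$ bits. We will use only $O(\log^2K)$ weight functions.

*Finding the maximizer.* For each $i=1,\dots,\lceil\log_2K\rceil+1$, draw $\lceil32\ln K\rceil$ independent subsets $J\subseteq[K]$. Each contains every index independently with probability $2^{-i}$. For each $J$, use the two weight functions $\mathbf 1_J(b')$ and $b'\,\mathbf 1_J(b')$. Also use the constant function $1$.

Fix $(v,j)$ and a candidate $b$, and write $Z=Z(v,j,b)$. The first function gives $|Z\cap J|$. When this equals one, the second identifies the element. In one *round*, we try every $J$ and replace $b$ by the best element identified, if there is one.

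Start with $b=1$ and perform $\lceil\log_2K\rceil$ rounds. Then use the constant function to test whether $Z$ is empty. If it is not, scan all $K$ indices. The result is always correct, and the time before the scan is $\tilde O(\tau)$.

It remains to bound the probability of a scan. Suppose $z=|Z|\ge1$. One sampling rate $p$ satisfies $1/(4z)<p\le1/(2z)$. At that rate, $Z\cap J$ is a single element among the best $\lceil z/2\rceil$ members of $Z$ with probability
$$\lceil z/2\rceil\,p(1-p)^{z-1}\ge1/16.$$
All subsets at this rate fail with probability at most $K^{-2}$.

Take a union bound over the $K$ possible candidates. With probability at least $1-1/K$, every round that starts with $z\ge1$ ends with fewer than $z/2$ superiors. In that event $Z$ is empty after the last round. The scan therefore adds $O(1)$ expected time. ∎

### A.3 Label memory versus reads (Theorem 6)

*Stored data.* Normalize the graph. Independently sample $K$ landmarks from $\mu$ and $\ell=\lceil\sqrt K\rceil$ reference targets $t_1,\dots,t_\ell$ from $\nu$. With $X,Y$ from (1), write
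$$H(v,t)=\max_b\big(Y[b,t]-X[v,b]\big).$$
Store the graph, the landmark distances, and the tree intervals. For every $v$ and $i$, also store $H(v,t_i)$ and $b(v,t_i)$. Direct computation gives the stated space and preprocessing time.

*Evaluation.* At the start of a query, read all landmark data at $t,t_1,\dots,t_\ell$. This takes $O(K^{3/2})$ reads. Then run the search of Theorem 1. To evaluate $v$, read its $\ell$ stored values and compute, for every $b$,
$$U_b=\min_i\big(Y[b,t]-Y[b,t_i]+H(v,t_i)\big).$$
Since $H(v,t_i)\ge Y[b,t_i]-X[v,b]$, we have
$$U_b\ge Y[b,t]-X[v,b].\tag{9}$$
Equality holds exactly when $b=b(v,t_i)$ for some $i$.

In a first phase, read $X[v,b]$ for the $\ell$ stored winners. In a second phase, read the other labels in decreasing order of $U_b$. Stop when the next $U_b$ is at most the best value found. By (9), this finds the true winner $b^*$.

Every index read in the second phase satisfies $U_b>H(v,t)$. This is clear once $b^*$ has been read. If $b^*$ was not read in the first phase, then (9) is strict for $b^*$. Every index read up to and including $b^*$ then has $U_b\ge U_{b^*}>H(v,t)$.

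The inequality $U_b>H(v,t)$ is equivalent to
$$Y[b,t]-H(v,t)>\max_i\big(Y[b,t_i]-H(v,t_i)\big).$$
Fix $\rho$, the landmarks, $v$, and $b$. The targets $t,t_1,\dots,t_\ell$ are i.i.d., so this event has probability at most $1/(\ell+1)$. Let $c_v$ be the number of reads needed to evaluate $v$. It does not depend on $s$, and
$$\mathbb E_{t,t_1,\dots,t_\ell}[c_v]=O(\ell+K/\ell)=O(\sqrt K).\tag{10}$$

*Combining the bounds.* The target affects both $c_v$ and the chance of visiting $v$. We therefore need a bound on visits that holds for all targets at once.

Put $\eta=4\ln M/K$. Call the landmarks *good* if, for all $u,t$,
$$\mu\{s:\varphi_{u,t}(s)>h(u,t)\}\le\eta.$$
This is automatic if $\eta\ge1$. Otherwise fix $\rho,u,t$, and let $\theta$ be the largest value of $\varphi_{u,t}$ with $\mu\{\varphi_{u,t}\ge\theta\}>\eta$. Then $\mu\{\varphi_{u,t}>\theta\}\le\eta$. The condition can fail only if every landmark misses $\{\varphi_{u,t}\ge\theta\}$. This has probability at most $(1-\eta)^K\le M^{-4}$.

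With probability at least $1-5M^{-2}$, the landmarks are therefore good and shortest paths are unique. Every query takes $O(M^2)$ reads, so the remaining event contributes $O(1)$ to the expectation.

Fix $\rho$ and landmarks in the good event, and fix all targets. By Theorem 1(b), each vertex is expanded with probability at most $\eta$ over $s$. A vertex other than $s$ is evaluated only if an in-neighbor is expanded, and evaluating $s$ takes $O(K)$ reads. The expected number of reads during the search is thus
$$O\Big(K+\eta M+\eta\sum_v\operatorname{indeg}(v)\,c_v\Big).$$
Averaging over the targets with (10) gives $O(K+M\log M/\sqrt K)$. Adding the initial reads proves the theorem. ∎

### A.4 Hardness of selection (Theorem 7)

Minimum Test Set is NP-complete (Garey & Johnson, 1979, problem SP6). Its input consists of tests $C_1,\dots,C_J\subseteq[p]$ and a budget $m$. It asks whether at most $m$ tests separate every pair of points. A test separates a pair if it contains exactly one of the two points. We may assume $p\ge2$ and $1\le m\le J$.

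*Construction.* Join centers $a_1,\dots,a_p$ pairwise by edges of weight $10$. Attach $T\ge p+J$ leaves to each center by edges of weight $1$. For each test, add a vertex $l_j$, joined to each $a_i$ with weight $100+10\cdot\mathbf 1[i\in C_j]$. Every edge is a shortest path between its ends, and $n=pT+p+J\le2pT$.

Start farthest-point sampling at $a_1$ without retaining the start, as Le & Ngo do. The first landmark is a test vertex. Test vertices are at distance at least $200$ from each other and at most $111$ from every other vertex. The pool of size $J$ is therefore $\{l_1,\dots,l_J\}$.

*Separating selections.* Suppose the selected tests separate all pairs. Let $s$ and $t$ be leaves of different centers $a_i$ and $a_k$. After $s$ and $a_i$ are expanded, the other leaves of $a_i$ have key $12$ and $g=2$. The center $a_k$ has key $12$ and $g=11$. All other keys are at least $20$. The search next removes $a_k$ and then $t$.

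Leaves of the same center need at most three expansions. A query has a non-leaf endpoint with probability at most $2(p+J)/n$, and it then costs at most $n$. The expected number of expansions is at most $4+2(p+J)$.

*Non-separating selections.* Suppose $i$ and $k$ are not separated. Consider a query from a leaf of $a_i$ to a leaf of $a_k$. Its distance is $12$, while each other leaf of $a_i$ has key $2$. All $T-1$ of those leaves are expanded. The expected number of expansions is at least
$$(T/n)^2(T-1)\ge n/(16p^3).$$

For fixed $\varepsilon$, choose $T$ to be a polynomial in $p+J$ large enough that $n^\varepsilon>16p^3\big(4+2(p+J)\big)$. An $n^{1-\varepsilon}$-approximation must then return a separating selection whenever one exists. Separation can be checked in polynomial time, so such an algorithm would decide Minimum Test Set. ∎
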